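# Resolute Choice under Epistemic Independence: Worst-Case Loss Is Provably Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a decision maker who commits to a complete strategy in a decision tree and minimizes her largest expected loss over a set of priors. Losses are nonnegative, and the random variables are *epistemically independent*: each obeys its own probability intervals whatever is known about the others. For explicitly given trees of size $N$ and any fixed $\delta\in(0,1)$, we prove that evaluating or selecting a strategy within a factor $2^{(\log N)^{1-\delta}}$ is EXP-hard under quasi-polynomial reductions. Hence no deterministic quasi-polynomial algorithm achieves this factor, whether or not P = NP. Rolling back the tree achieves a factor $N$. The lower bound holds even if all variables are draws from four-colour urns and all losses are 0 or 1. It follows from a PCP theorem for no-signalling games: for explicitly listed many-player games in which each test reads three one-bit answers, a constant gap in the no-signalling value is EXP-hard under the same reductions.

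## 1 Introduction

An agent who plans a sequence of tests or repairs often knows only intervals for the probabilities of their outcomes. Gilboa and Schmeidler [1989] evaluate an act by its expectation under the least favourable compatible prior. A *resolute* agent [McClennen, 1990] applies this criterion once, at the root of her decision tree, and then follows the chosen strategy.

Fargier, Jeantet and Spanjaard [2011] showed that merely evaluating a strategy is NP-hard. Their procedure has one unknown for each joint outcome of the random variables, and their experiments identify this exponential size as a bottleneck. They conclude by asking how algorithmic efficiency can be balanced against richer descriptions of the priors, such as credal networks.

We consider the simplest credal network, the one without arcs, under Walley's [1991] notion of epistemic independence. The intervals of a variable then remain valid whatever has been observed before it. This amounts to imposing the linear constraints of Fargier *et al.* for every order of observation. It differs from the stochastic independence used in their hardness proof, for which a worst prior is a product measure and so has a short description.

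One might hope to avoid the exponential program when the tree is small, each branch involves few variables, and a rough answer suffices. We prove, without any complexity assumption, that there is no polynomial algorithm even then. For nonnegative losses, approximation within a factor $2^{(\log N)^{1-\delta}}$ is EXP-hard under quasi-polynomial reductions, that is, reductions running in time $2^{(\log n)^{O(1)}}$. Unlike NP-hardness, this excludes deterministic quasi-polynomial algorithms outright.

Two lines of earlier work are relevant. In imprecise probability, inference under epistemic irrelevance is NP-hard in polytrees and $\mathrm{NP}^{\mathrm{PP}}$-hard in general networks [Mauá *et al.*, 2013]. These results give no unconditional time bound. In complexity theory, Kalai, Raz and Rothblum [2014] proved that polynomially many no-signalling provers capture EXP. This is the closest result to ours, and we use it. Their game has exponential size when written out, so it gives no superpolynomial bound in terms of the size of an explicit tree. Related work proves hardness for P [Kalai *et al.*, 2016], or studies constant-query tests of proofs that are at least as long as the computation [Chiesa *et al.*, 2019; Jahanara *et al.*, 2020]. Our main step is to compress an exponential computation into an entire game of quasi-polynomial size, with three-bit tests and a constant gap.

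Section 2 presents the model. Sections 3 and 4 treat the evaluation and the selection of a strategy. Section 5 constructs the games on which both lower bounds rest.

## 2 Decision Trees with Independent Variables

A decision tree has decision nodes, chance nodes and leaves. A chance node is labelled by a finite random variable $X_i$ and has one branch per value. A variable may label many nodes, but occurs at most once on a path. Each leaf carries a nonnegative rational loss. A *strategy* $\sigma$ picks one branch at each decision node.

Each $X_i$ has a nonempty polytope $\mathcal P_i$ of distributions, given by rational intervals on the probabilities of events. The set of priors is
$$\mathcal P=\{P:\ P(X_i=\cdot\mid X_{-i}=x)\in\mathcal P_i\ \text{ for all } i,x \text{ with } P(X_{-i}=x)>0\},$$
where $X_{-i}$ lists the other variables. This is the *independent natural extension* [Walley, 1991; de Cooman *et al.*, 2011]. We use two of its properties.

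- **(a)** For $P\in\mathcal P$, the law of a group of variables, given an event about the others, belongs to the extension of that group. Indeed, its conditionals are averages of members of the convex sets $\mathcal P_i$.
- **(b)** A product of members of the extensions of disjoint groups belongs to the extension of their union.

The *worst-case loss* $L(\sigma)$ is the largest expected loss of $\sigma$ over $P\in\mathcal P$. Minimizing $L$ is the same as maximizing min expected utility, with utility equal to minus the loss. We write $N$ for the length of the input, in which all nodes, domains and intervals are listed. Logarithms are in base 2.

Our hard instances use a single kind of variable. An *urn* has four colours, as in [Machina, 2009]: half of its balls are red or black, and half are yellow or green. A draw is a pair of bits $(S,A)$, where $S$ gives the half and $A$ the colour within it. The only local constraint is $P(S=0)=\frac12$.

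**Example 1** *Draw from two urns, and lose 1 if $A_1\oplus A_2=S_1S_2$. Under a product measure the expected loss is at most $\frac34$. Indeed, at an extreme point each $A_i$ is a function of $S_i$, and the four resulting equations are inconsistent. However, the uniform measure on the eight losing outcomes belongs to $\mathcal P$, so $L=1$.*

This prior is the box of Popescu and Rohrlich [1994], and the example generalizes. Suppose that several players each receive a question and give an answer. A *behaviour* assigns a law of the answers to every tuple of questions. It is *no-signalling* if the law of the answers of any set of players depends only on the questions of these players.

**Lemma 1** *A joint law of urn draws $(S_i,A_i)_i$ belongs to $\mathcal P$ if and only if $S$ is uniform and the law of $A$ given $S$ is no-signalling.*

**Proof.** Membership says that, for every $i$, the sum $\sum_{a_i}P(S=s,A=a)$ does not depend on $s_i$. Summing over the remaining answers shows that $S$ is uniform. The condition then says that the law of $A_{-i}$ given $S=s$ does not depend on $s_i$. Applying this to each $i$ outside a set of players gives no-signalling. The converse is immediate. ■

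## 3 Evaluating a Strategy

A *game of width $w$* has at most $2^w$ players, questions in $\{0,1\}^w$, one-bit answers, and a list of $2^w$ tests. A test specifies three distinct players, a question for each, and a predicate on their answers. The *value* of the game is the largest probability that a no-signalling behaviour passes a uniformly chosen test. The following theorem is proved in Section 5.

**Theorem 1** *There is an absolute constant $\varepsilon>0$ with the following property. For every language $\Lambda\in\mathrm{EXP}$, an input of length $n$ can be mapped, in deterministic time $2^{O(\log^3 n)}$, to a game of width $\Theta(\log^3n)$. Its value is $1$ if the input is in $\Lambda$, and at most $1-\varepsilon$ otherwise.*

We first turn games into lotteries, that is, trees without decision nodes.

**Lemma 2** *From a game of width $w$ and value $v$, and an integer $R\ge1$, one can build in time $2^{O(wR)}$ a lottery over urns, with losses in $\{0,1\}$, whose worst-case loss is $(2^{-3w}v)^R$.*

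**Proof.** First let $R=1$. Take $w$ selector urns, and $w$ further urns for each player. The question of a player is the string of her $S$-bits, and her answer is the parity of her $A$-bits (compare [Barrett and Pironio, 2005]). The lottery draws the selector urns, whose $S$-bits name a test. It then draws the $3w$ urns of the tested players. The loss is 1 exactly when their questions are those of the test and their answers satisfy its predicate.

By Lemma 1, every prior induces a no-signalling behaviour of the players that does not depend on the selector $S$-bits. The questions match the selected test with probability $2^{-3w}$. Hence the expected loss is at most $2^{-3w}v$.

Conversely, draw all $S$-bits uniformly, and draw the answers from an optimal behaviour. Choose each player's $A$-bits uniformly with the required parity, and set the selector $A$-bits to 0. If one $A$-bit of a player is omitted, her other $A$-bits are uniform and independent of the rest. The law of the other players' answers does not depend on her question. Thus the law of $A_{-i}$ never depends on $S_i$, and we have a prior attaining the bound.

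For general $R$, play $R$ copies in succession on disjoint sets of urns, and lose 1 if all copies lose. Property (a), applied to each copy given the earlier ones, gives the upper bound. Property (b) shows that it is attained. ■

**Theorem 2** *Fix $\delta\in(0,1)$. Under epistemic independence, approximating $L(\sigma)$ within a factor $2^{(\log N)^{1-\delta}}$ is EXP-hard under quasi-polynomial reductions. For some $\gamma>0$, no deterministic algorithm does it in time $O\big(2^{2^{(\log N)^\gamma}}\big)$. Both claims hold for lotteries over urns with losses in $\{0,1\}$.*

**Proof.** Apply Lemma 2 to the game of Theorem 1, with $R=w^c$ and $c=\lceil1/\delta\rceil$. The worst-case loss is $2^{-3wR}$ for inputs in $\Lambda$, and at most $2^{-3wR-\varepsilon R}$ for the others. Since $\log N=O(w^{c+1})$ and $(c+1)(1-\delta)<c$, we have $(\log N)^{1-\delta}=o(R)$. The approximation therefore separates the two cases for large $n$.

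By the time hierarchy theorem, some $\Lambda\in\mathrm{EXP}$ cannot be decided in time $O(2^n)$. For $\gamma<1/(3c+3)$, an algorithm with the stated running time would decide it in time $2^{n^{o(1)}}$. ■

## 4 Selecting a Strategy

An optimal strategy can be found in time $2^{N^{O(1)}}$, by solving one linear program over the joint outcomes for each strategy. The usual fast alternative is to roll back the tree: take a minimum at each decision node, and maximize over the local polytope separately at each chance node.

**Proposition 1** *Rolling back returns, in polynomial time, a strategy whose worst-case loss is at most $N$ times the optimum.*

**Proof.** Let $L^+(\sigma)$ be the value obtained for $\sigma$ by maximizing separately at each chance node. Rolling back minimizes $L^+$, using one small linear program per chance node. By (a), $L\le L^+$.

Moreover, $L^+(\sigma)$ is a sum with one term for each leaf that $\sigma$ can reach: its loss times a product of local probabilities. No variable is repeated on a path. By (b), this product is therefore the probability of the leaf under some prior. Losses are nonnegative, so each term is at most $L(\sigma)$. Hence $L^+\le NL$. ■

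The next theorem limits how far any efficient procedure can improve on this guarantee, even if it never computes the value of its strategy.

**Theorem 3** *Fix $\delta\in(0,1)$. Both lower bounds of Theorem 2 hold for finding a strategy whose worst-case loss is within a factor $2^{(\log N)^{1-\delta}}$ of the optimum. They hold for trees over epistemically independent urns, with losses in $\{0,1\}$ and one binary decision.*

**Proof.** Offer a choice between the lottery in the proof of Theorem 2 and a second lottery. The latter draws $j=3wR+\lfloor\varepsilon R/2\rfloor$ fresh urns, and loses 1 if all their $S$-bits are 0. Its expected loss is $2^{-j}$ under every prior. We still have $\log N=O(wR)$.

The second lottery is better for inputs in $\Lambda$, and the first is better for the others. In both cases the wrong choice loses a factor of at least $2^{\lfloor\varepsilon R/2\rfloor}$. This exceeds the allowed factor for large $n$, so the returned strategy decides $\Lambda$. ■

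## 5 Constructing the Games

We now prove Theorem 1. The provers of Kalai *et al.* [2014] answer from an exponentially long table. We store its entries on graphs of low-degree polynomials. There are exponentially many graphs, but they share quasi-polynomially many points and local tests.

The players cannot fill in all graphs at once. However, the points requested by one tuple of questions lie on a hypersurface of low degree, and the players can fill in that hypersurface. The main task is to do so at random, in such a way that the law of the answers does not depend on the hypersurface chosen.

The tests follow the algebraic approach to PCPs [Arora *et al.*, 1998; Ben-Sasson and Sudan, 2008]. The hypersurface comes from the interpolation step of list decoding [Sudan, 1997]. Random algebraic masks are familiar from zero-knowledge PCPs [Gur *et al.*, 2024], and the aim of storing many variables in few resembles hardness condensation [Razborov, 2016].

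**Results Used.** Distances between strings or functions are relative Hamming distances. A *line* in $F^m$ is a map $\ell(u)=x+uh$ with $h\ne0$.

1. [Kalai *et al.*, 2014] Every $\Lambda\in\mathrm{EXP}$ has a polynomial-time verifier that tosses coins $r$, sends questions $q_1(r),\dots,q_k(r)$ to $k=n^{O(1)}$ provers, and checks their answers. For inputs in $\Lambda$, some fixed answer functions $a_i(q_i)$ are accepted for every $r$. For other inputs, every no-signalling behaviour is accepted with probability at most $1/3$.
2. [Friedl and Sudan, 1995, Theorem 7] There is a constant $c_0$ such that the following holds when $|F|\ge c_0d$. If the restrictions of $T:F^m\to F$ to lines have average distance $\eta\le1/10$ from polynomials of degree at most $d$, then $T$ is within $2\eta$ of a polynomial of degree at most $d$.
3. [Dinur, 2007, assignment testers] There are a constant $\rho>0$ and a polynomial algorithm that turns a Boolean circuit into a list of constraints, each on at most three input or auxiliary bits. Every accepted input extends to an assignment satisfying all constraints. If an input is at distance $\eta$ from the accepted inputs ($\eta=1$ if there are none), every extension violates at least a fraction $\rho\eta$.
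4. [Justesen, 1972] There are efficiently constructible binary linear codes with constant rate and constant relative distance $\delta_0>0$.
5. [Shoup, 1990] In characteristic 2, an irreducible polynomial of any prescribed degree can be found in deterministic time polynomial in that degree and in $\log|F|$.

**Addresses.** Fix $\Lambda$, its verifier and an input of length $n$. We assume throughout that $n$ is large; shorter inputs are handled by a table.

Choose $\lambda=n^{O(1)}$, with $\lambda\ge n,k$, so that all coin strings $r$ and all pairs $(i,q)$ have distinct *addresses* in $\{0,1\}^\lambda$, and answers and tuples of answers fit in $\lambda$ bits. Define a predicate $\Phi(\alpha,\alpha',y,y')$ as follows. If $\alpha$ is the address of some $r$ and $\alpha'$ is that of some $(i,q_i(r))$, it requires $y$ to be a tuple accepted on $r$ whose $i$th entry is $y'$. Otherwise it is true.

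This predicate has a circuit of polynomial size. For inputs in $\Lambda$, the honest provers give a function $\mathrm{ans}$ such that
$$\Phi(\alpha,\alpha',\mathrm{ans}(\alpha),\mathrm{ans}(\alpha'))\quad\text{holds for all }\alpha,\alpha'.\tag{1}$$

Set
$$m=\lceil\log\lambda\rceil,\qquad t=m+2,\qquad D=2^{m^2},\qquad \Delta=(m+1)D,\qquad d=20t\Delta.$$
Let $F$ be a field of characteristic 2 and size $f$, with $m^3D\le f<2m^3D$. Then $d/f\to0$, and $f$ grows faster than every polynomial in $n$. Degrees are total degrees unless stated otherwise. Recall that a nonzero polynomial of degree $e$ vanishes on at most a fraction $e/f$ of $F^m$.

Write $x=(x_1,\dots,x_m)$, and let $\mathcal Q\subset F[x]$ consist of the polynomials of degree at most $t$. Fix a set $\Gamma\subseteq\{0,1\}^m$ of $\lambda$ points. The address of $Q\in\mathcal Q$ is
$$\mathrm{addr}(Q)=(\mathrm{Tr}\,Q(x))_{x\in\Gamma},$$
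where $\mathrm{Tr}:F\to\mathbb F_2$ is the trace. Every address occurs, by multilinear interpolation.

**Lemma 3** *All but a fraction $1/f$ of the pairs of lines $(\ell,\ell')$ have the following property. If $Q$ is uniform among the members of $\mathcal Q$ with any given address, then $(Q\circ\ell,Q\circ\ell')$ is a uniform pair of univariate polynomials of degree at most $t$.*

**Proof.** Discard the pairs in which a line meets $\Gamma$, or whose affine span has dimension less than 3. Their fraction is at most $2\lambda f^{1-m}+2f^{2-m}\le1/f$.

For a remaining pair, choose affine coordinates in which $\ell(u)=(u,0,0,\dots)$ and $\ell'(u)=(0,u,1,0,\dots)$. Any restrictions $q,q'$ are attained by
$$q(x_1)+q'(x_2)-q'(0)+x_3\,(q'(0)-q(0)).$$

A random affine form vanishing on $\ell$ vanishes at a given point of $\Gamma$ with probability $1/f$. As $\lambda<f$, some such form $a$ vanishes nowhere on $\Gamma$. Choose $a'$ likewise for $\ell'$. Adding $aa'$ times a multilinear polynomial in the original coordinates sets the values on $\Gamma$ arbitrarily, without changing the restrictions. Thus the linear map $Q\mapsto(Q|_\Gamma,Q\circ\ell,Q\circ\ell')$ is onto, which proves the claim. ■

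**Reading a Value from a Polynomial.** Construct an extension $K=F(\theta)$ of degree $D^m$. Let $\pi:F[x]\to K$ be the $F$-algebra homomorphism with $\pi(x_i)=\theta^{D^{i-1}}$. It is a bijection on the polynomials of degree less than $D$ in each variable. Write $\tilde c$ for the corresponding preimage of $c\in K$, called its *lift*.

We apply $\pi$ and lifting coefficientwise to polynomials in further variables. Lifting increases degree by at most $\Delta$. The following polynomials have degree at most $\Delta$ and lie in the kernel of $\pi$:
$$g_i=x_i^D-x_{i+1}\quad(i<m),\qquad g_m=x_m^D-\widetilde{\theta^{D^m}}.$$
For a vector $W$ of length $m$, write $g\cdot W=\sum_i g_iW_i$.

**Lemma 4** *If $H\in F[x,s_1,s_2]$ has degree at most $e$ and $\pi(H)=0$, then $H=g\cdot W$ for a vector $W$ of polynomials of degree at most $e+2\Delta$.*

**Proof.** By treating each monomial in $s_1,s_2$ separately, we may assume $H\in F[x]$. Let $\kappa$ substitute $z^{D^{i-1}}$ for $x_i$. Then $\kappa(g_m)$ is the minimal polynomial of $\theta$, so it divides $\kappa(H)$. The quotient has degree at most $eD^{m-1}$. Writing its exponents in base $D$, with an unrestricted $m$th digit, expresses it as $\kappa(W_m)$ with $\deg W_m\le e+\Delta$.

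Now $H-g_mW_m$ has degree at most $e+2\Delta$ and lies in the kernel of $\kappa$. Repeatedly replace $x_i^D$ by $x_{i+1}$, for $i<m$. This subtracts multiples of the $g_i$ and never raises the degree. The final remainder has degree less than $D$ in each of $x_1,\dots,x_{m-1}$. Since $\kappa$ is injective on such polynomials, the remainder is zero. ■

**Equations.** We express $\Phi$ by equations over $K$, with parameters $s=(s_1,s_2)$ and unknowns $y_\nu$. Each unknown has a *scope* $J_\nu$. There are $\lambda$ *left* unknowns, of scope $\{1\}$, and $\lambda$ *right* unknowns, of scope $\{2\}$. All others have scope $\{1,2\}$.

**Lemma 5** *One can construct, in time $2^{O(m^3)}$, a list of $n^{O(1)}$ polynomials $G_j\in K[s,y]$ of degree at most 2, in $n^{O(1)}$ unknowns, with the following properties.*

*(i) Let $Q,Q'\in\mathcal Q$. If $G_j(\pi(Q),\pi(Q'),y)=0$ for all $j$, then the left and right parts of $y$ are bit strings satisfying $\Phi(\mathrm{addr}(Q),\mathrm{addr}(Q'),\cdot,\cdot)$.*

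*(ii) If the input is in $\Lambda$, there are polynomials $y^*_\nu\in K[s_i:i\in J_\nu]$, of unrestricted degree, such that every $G_j(s,y^*(s))$ is the zero polynomial.*

**Proof.** The map $\pi$ is injective on $\mathcal Q$. Its image $U$ has dimension $h=\binom{m+t}{m}\log f=n^{O(1)}$ over $\mathbb F_2$. Fix a basis $\beta_1,\dots,\beta_h$ of $U$. The address of $Q$ is an $\mathbb F_2$-linear function of the coordinates of $\pi(Q)$.

Introduce unknowns for the coordinates of $s_1$ and $s_2$, and for the gates of a circuit that computes both addresses and then $\Phi$. Impose $y^2=y$ on all unknowns so far. Add the two linear equations expressing $s_1,s_2$ in the basis, the gate equations, and the equation that the output is 1. Call these equations $E_j=0$. They have property (i).

For inputs in $\Lambda$, (1) gives a solution for every $s\in U^2$ whose left part depends only on $s_1$ and whose right part depends only on $s_2$. Interpolate it by polynomials $y^*_\nu$ with the required scopes.

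Let $p(z)=\prod_{\beta\in U}(z-\beta)$. Each $E_j(s,y^*(s))$ vanishes on $U^2$, and so does its remainder on division by $p(s_1)$ and $p(s_2)$. This remainder has degree less than $|U|$ in each variable, hence is zero. We may therefore replace $E_j$ by
$$E_j-y_{j,1}\,p(s_1)-y_{j,2}\,p(s_2),$$
with two new unknowns, and obtain (ii). Property (i) is kept, because $p$ vanishes on $U$.

It remains to compute $p(s_i)$ by quadratic equations. The monic polynomial $p_l$ whose roots form the span of $\beta_1,\dots,\beta_l$ is additive. Thus
$$p_0(z)=z,\qquad p_l(z)=p_{l-1}(z)\,\big(p_{l-1}(z)-p_{l-1}(\beta_l)\big),\qquad p_h=p.$$
Introduce an unknown and an equation for each $p_l(s_i)$. ■

Let $\tilde G_j\in F[x,s,y]$ be the lift of $G_j$.

**The Game.** A *cell* is a triple $(J,x,s_J)$, where $J$ is a scope, $x\in F^m$ and $s_J\in F^J$. Its *content* consists of an element $Y_\nu\in F$ for each unknown of scope $J$. When $J=\{1,2\}$, it also includes a vector $W_j\in F^m$ for each equation $j$. Contents are padded to a common length and encoded, by result 4, in $M=n^{O(1)}$ bits.

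A point $(x,s_1,s_2)\in F^{m+2}$ determines three cells, one for each scope. Their contents form the *record* at this point. The record is *correct* if
$$\tilde G_j(x,s,Y)=g(x)\cdot W_j\qquad\text{for all }j.\tag{2}$$

A *probe* is a triple $\tau=(\ell,\varphi_1,\varphi_2)$, where $\ell$ is a line and $\varphi_1,\varphi_2\in F[u]$ have degree at most $t$. It determines the $f$ points $(\ell(u),\varphi_1(u),\varphi_2(u))$, and hence $3f$ distinct cells. A filling of these cells is *valid* if all its records are correct and each entry, as a function of $u$, is a polynomial of degree at most $d$.

For each probe, a circuit of size $f^{O(1)}$ checks that $3fM$ bits encode a valid filling. Apply result 3 to this circuit. The game has two kinds of players.

- There are $(2k+1)f^mM$ *readers*. A reader can be asked for any bit of any cell.
- There are $f^{O(1)}$ *helpers*, one for each auxiliary position, and at least one. A helper is asked a probe, and returns the auxiliary bit at her position for that probe.

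A test chooses a probe and one of its constraints uniformly. It requests the auxiliary bits of the constraint from their helpers, and its input bits from distinct, uniformly chosen readers. It then checks the constraint. If fewer than three players are involved, we add readers whose answers are ignored.

The numbers of players, questions and tests are $f^{O(m)}=2^{O(m^3)}$, and so is the construction time. We show that the value is 1 for inputs in $\Lambda$, and at most $1-\varepsilon_0$ for the others, where $\varepsilon_0=\rho\delta_0/6000$.

**Completeness.** Suppose that the input is in $\Lambda$, and fix $y^*$ as in Lemma 5(ii).

For $B\in F[x,z]$, write $B_i=B(x,s_i)$ and $b_i=\pi(B_i)\in K[s_i]$. Say that $B$ *covers* a cell $(J,x,s_J)$ if $B(x,s_i)=0$ for all $i\in J$.

Let $\deg B\le2\Delta$ and $\pi(B)\ne0$. We define a random family of polynomials $(Y,W)$ in three steps, and call its law $\mathcal D_B$.

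*Step 1.* Independently for each $\nu$, choose $Y_\nu$ uniformly in the affine space
$$\mathcal Y_\nu(B)=\big\{Y\in F[x,s_{J_\nu}]:\ \deg Y\le5\Delta,\ \ \pi(Y)\equiv y^*_\nu\ \bmod\ (b_i:i\in J_\nu)\big\}.$$
This space is nonempty. The remainder of $y^*_\nu$ on division by the $b_i$ has degree at most $4\Delta$, and its lift belongs to the space.

*Step 2.* The polynomial $H_j=\tilde G_j(x,s,Y)$ has degree at most $11\Delta$. By Lemma 5(ii), $\pi(H_j)$ lies in the ideal $(b_1,b_2)$. Since $b_1$ and $b_2$ are univariate in different variables, division by them gives $\pi(H_j)=b_1c_1+b_2c_2$ with $\deg c_i\le11\Delta$. Lifting the $c_i$ and applying Lemma 4, we obtain
$$H_j=B_1C_{j,1}+B_2C_{j,2}+g\cdot W_j^0,\qquad \deg C_{j,i}\le12\Delta,\quad \deg W^0_j\le16\Delta.\tag{3}$$
Choose this decomposition by any fixed rule.

*Step 3.* Set $W_j=W_j^0+Z_j$, where the $Z_j$ are drawn independently and uniformly from the vector space
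$$\mathcal Z=\{Z\in F[x,s_1,s_2]^m:\ \deg Z\le20\Delta,\ \ g\cdot Z=0\}.$$

Evaluating $(Y,W)$ fills all cells. If $B$ covers the cells of a probe, then their filling is valid. Indeed, (3) gives (2) at each of its points, and every entry has degree at most $20\Delta t=d$ along the probe.

The next lemma is the key to no-signalling.

**Lemma 6** *Let $B$ and $B'$ have degree at most $\Delta$ and nonzero images under $\pi$. Then $\mathcal D_B$ and $\mathcal D_{BB'}$ give the same joint law to the contents of the cells covered by $B$.*

**Proof.** We couple the two constructions, and mark the objects drawn for $BB'$ with a prime. Put
$$\mathcal N_\nu=\Big\{\sum_{i\in J_\nu}B_iC_i:\ C_i\in F[x,s_{J_\nu}],\ \deg C_i\le4\Delta\Big\}.$$
We claim that
$$\mathcal Y_\nu(B)=\mathcal Y_\nu(BB')+\mathcal N_\nu.$$
The right side is clearly contained in the left. Conversely, take $Y\in\mathcal Y_\nu(B)$ and write $\pi(Y)-y^*_\nu=\sum_{i\in J_\nu} b_ic_i$. Reduce $c_i$ modulo $b'_i=\pi(B'_i)$, and also modulo $b_lb'_l$ if $J_\nu$ contains another index $l$. This does not change the sum modulo $(b_ib_i':i\in J_\nu)$, and it makes $\deg c_i\le3\Delta$. Then $Y-\sum_iB_i\tilde c_i\in\mathcal Y_\nu(BB')$, which proves the claim.

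A surjective affine map preserves uniform laws. We may therefore obtain $Y_\nu$ by adding to $Y'_\nu$ an independent uniform member of $\mathcal N_\nu$. In this coupling, $Y$ and $Y'$ agree on all cells covered by $B$.

Now fix $Y$, $Y'$ and $j$. As $G_j$ is quadratic, $H_j-H'_j$ is a combination of $B_1$ and $B_2$ with coefficients of degree at most $\Delta+4\Delta+5\Delta$. Subtracting the two instances of (3) gives
$$g\cdot(W_j^0-W_j^{\prime\,0})=B_1E_1+B_2E_2,\qquad\deg E_i\le13\Delta.$$
Applying $\pi$ yields $b_1\pi(E_1)+b_2\pi(E_2)=0$. The nonzero polynomials $b_1,b_2$ involve different variables, so they have no common factor. Hence
$$\pi(E_1)=b_2c,\qquad\pi(E_2)=-b_1c$$
for some $c\in K[s_1,s_2]$ of degree at most $13\Delta$.

Replace $E_1$ by $E_1-B_2\tilde c$, and $E_2$ by $E_2+B_1\tilde c$. This leaves $B_1E_1+B_2E_2$ unchanged. Both $E_i$ now lie in the kernel of $\pi$ and have degree at most $15\Delta$. By Lemma 4, $E_i=g\cdot V_i$ with $\deg V_i\le17\Delta$. Consequently
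$$Z^*=W_j^0-W_j^{\prime\,0}-B_1V_1-B_2V_2$$
belongs to $\mathcal Z$.

Couple Step 3 by $Z'_j=Z_j+Z^*$. Given $Y$ and $Y'$, the $Z'_j$ are still independent and uniform. We get $W_j-W'_j=B_1V_1+B_2V_2$, which vanishes on every covered cell of scope $\{1,2\}$. ■

We can now describe the behaviour. Given a tuple of questions, collect the cells requested from readers and all cells of the probes sent to helpers. Covering them imposes at most
$$2(2k+1)f^mM+f^{O(1)}\ \le\ 2^{O(m\log m)}D^m\ <\ D^{m+1}$$
homogeneous linear conditions on $B$. Hence they are covered by some nonzero $B$ of degree less than $D$ in each of its $m+1$ variables. This $B$ has degree at most $\Delta$. Also $\pi(B)\ne0$, since $\pi$ is injective on its coefficients in $F[x]$.

Fill the collected cells according to $\mathcal D_B$. The readers return the requested bits. For each requested probe, choose a satisfying auxiliary assignment as a fixed function of the probe and its valid filling, and let the helpers answer from it. Meaningless questions receive the answer 0.

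Consider two tuples of questions that agree on a set of players, and let $B,B'$ be the polynomials chosen for them. Both cover the cells on which the answers of these players depend. By Lemma 6, applied twice, $\mathcal D_B$ and $\mathcal D_{B'}$ agree there with $\mathcal D_{BB'}$. The behaviour is therefore no-signalling.

When analysing a test, we may thus assume that all helpers receive its probe. The requested bits then come from one satisfying assignment, so the test passes with probability 1.

**Soundness.** Suppose that a no-signalling behaviour fails with probability at most $\varepsilon_0$. We build a no-signalling behaviour that the original verifier accepts with probability greater than $1/2$. By result 1, the input is then in $\Lambda$.

*Consistent laws for the cells.* Given at most $(2k+1)f^m$ cells, send all their bits to the readers by a uniformly random injection. Call the resulting law of the bits $\mu$. By no-signalling, these laws are consistent under restriction to fewer cells.

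Decode each cell to a content with nearest codeword, breaking ties by a fixed rule. For a probe $\tau$, let $\mathrm{err}(\tau)$ be the least fraction of its decoded records that must be changed to obtain a valid filling, or 1 if there is none.

Request all bits of a probe in this way, and send the probe to all helpers. Each constraint is then violated with the same probability as in the game. By result 3, the bits of a random probe have expected distance at most $\varepsilon_0/\rho$ from the encodings of valid fillings. A cell that decodes differently from a given filling differs from its encoding in at least $\delta_0M/2$ bits. A probe has $3fM$ bits and $f$ records, so
$$\mathbb E_\tau\,\mathbb E_\mu\,\mathrm{err}(\tau)\ \le\ \frac{6\varepsilon_0}{\rho\delta_0}=\frac1{1000}.\tag{4}$$

*The behaviour of the provers.* On questions $q_1,\dots,q_k$, choose independent uniform polynomials $Q_i\in\mathcal Q$ with the addresses of $(i,q_i)$. Sample all cells $(\{2\},x,Q_i(x))$ jointly from $\mu$.

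Prover $i$ regards the decoded contents of her cells as a function $F^m\to F^\lambda$. If it is within $1/25$ of a vector of polynomials of degree at most $d$, that vector is unique, and she answers with its image under $\pi$. If there is no such vector, or its image does not encode an answer, she gives a default answer. The consistency of $\mu$ makes this behaviour no-signalling.

*All provers have small error at the same time.* Draw the verifier's coins $r$, and choose the $Q_i$ for the questions $q_i(r)$. Given $r$, choose independently a uniform $Q_0$ with the address of $r$. Sample from $\mu$ all cells of the points
$$(x,Q_0(x),Q_i(x)),\qquad x\in F^m,\quad 1\le i\le k.$$
There are at most $(2k+1)f^m$ such cells, and the provers' answers keep their law in this larger experiment. Define the random variables
$$\xi_i=\mathbb E_\ell\ \mathrm{err}(\ell,\,Q_0\circ\ell,\,Q_i\circ\ell).$$
Lemma 3 and (4) give $\mathbb E\,\xi_1\le1/1000+1/f$.

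A direct union bound over the provers would lose a factor $k$, so we compare the $\xi_i$ with each other. By consistency,
$$\psi(\tau,\tau')=\mathbb E_\mu[\mathrm{err}(\tau)\,\mathrm{err}(\tau')]\in[0,1]$$
depends only on the two probes. For any $i$ and $j$, equal or not, $\mathbb E[\xi_i\xi_j]$ is the mean of $\psi$ over the pair
$$(\ell,\,Q_0\circ\ell,\,Q_i\circ\ell),\qquad(\ell',\,Q_0\circ\ell',\,Q_j\circ\ell'),$$
where $\ell,\ell'$ are independent uniform lines. By Lemma 3, this pair is within $1/f$, in total variation, of two independent uniform probes. All the numbers $\mathbb E[\xi_i\xi_j]$ are therefore within $1/f$ of a common value. It follows that $\mathbb E(\xi_i-\xi_1)^2\le4/f$, and Markov's inequality gives
$$\Pr\Big[\max_i\xi_i>\frac1{100}\Big]\ \le\ 200\Big(\frac1{1000}+\frac1f\Big)+k\cdot200^2\cdot\frac4f\ <\ \frac12.$$

*Small error implies acceptance.* Suppose that all $\xi_i\le1/100$. Let $T_i(x)$ be the decoded record at $(x,Q_0(x),Q_i(x))$.

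By result 2, each linear combination $a\cdot T_i$ of its entries is within $1/50$ of a unique polynomial of degree at most $d$. This polynomial depends linearly on $a$, since two such polynomials within $3/50$ of each other are equal. Write it as $a\cdot T_i^*$. Wherever $T_i\ne T_i^*$, a random $a$ detects the difference with probability $1-1/f$. Hence $T_i$ is within $1/25$ of the polynomial vector $T_i^*=(Y,W)$.

A random point of a random line is uniform, so at most $1/100$ of the records $T_i(x)$ are incorrect. The equation
$$\tilde G_j\big(x,Q_0(x),Q_i(x),Y(x)\big)=g(x)\cdot W_j(x)$$
thus holds on at least $95\%$ of $F^m$. Its degree is at most $3d=o(f)$, so it is an identity. Applying $\pi$ gives
$$G_j\big(\pi(Q_0),\pi(Q_i),\pi(Y)\big)=0\qquad\text{for all }j.$$

By Lemma 5(i), the left part of $\pi(Y)$ is a tuple accepted on $r$, and its $i$th entry is the right part of $\pi(Y)$. This right part is the answer of prover $i$. The left part is obtained by unique decoding from the cells $(\{1\},x,Q_0(x))$, so it is the same for all $i$. The provers therefore answer with one accepted tuple, which proves soundness.

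Finally, choose $w=\Theta(m^3)$ large enough to name all players and questions. Repeat tests to form a list of length $2^w$ whose uniform law is within $\varepsilon_0/2$ of the test distribution in total variation. Theorem 1 follows with $\varepsilon=\varepsilon_0/2$. ■

## 6 Conclusion

For epistemically independent variables and nonnegative losses, rolling back a decision tree approximates the optimal worst-case loss within a factor $N$. No deterministic quasi-polynomial algorithm reaches a factor $2^{(\log N)^{1-\delta}}$, even for a single choice between two lotteries over identical urns. Pruning, column generation and similar techniques may help in practice, but cannot remove this worst-case barrier.

Two questions remain open. Our reduction is quasi-polynomial; a polynomial reduction in Theorem 1 would give a lower bound of the form $2^{N^{\Omega(1)}}$ for constant factors. Our guarantees are also multiplicative, and the hard lotteries lose only rarely. We do not know whether a constant additive error, with losses in $[0,1]$, is provably intractable as well.

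## References

[Arora *et al.*, 1998] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

[Barrett and Pironio, 2005] J. Barrett and S. Pironio. Popescu–Rohrlich correlations as a unit of nonlocality. *Physical Review Letters*, 95:140401, 2005.

[Ben-Sasson and Sudan, 2008] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38(2):551–607, 2008.

[Chiesa *et al.*, 2019] A. Chiesa, P. Manohar, and I. Shinkar. Probabilistic checking against non-signaling strategies from linearity testing. In *ITCS*, 2019.

[de Cooman *et al.*, 2011] G. de Cooman, E. Miranda, and M. Zaffalon. Independent natural extension. *Artificial Intelligence*, 175:1911–1950, 2011.

[Dinur, 2007] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

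[Fargier *et al.*, 2011] H. Fargier, G. Jeantet, and O. Spanjaard. Resolute choice in sequential decision problems with multiple priors. In *IJCAI*, 2011.

[Friedl and Sudan, 1995] K. Friedl and M. Sudan. Some improvements to total degree tests. In *3rd Israel Symposium on Theory of Computing and Systems*, 1995. arXiv:1307.3975.

[Gilboa and Schmeidler, 1989] I. Gilboa and D. Schmeidler. Maxmin expected utility with non-unique prior. *Journal of Mathematical Economics*, 18:141–153, 1989.

[Gur *et al.*, 2024] T. Gur, J. O'Connor, and N. Spooner. Perfect zero-knowledge PCPs for #P. In *STOC*, 2024.

[Jahanara *et al.*, 2020] M. M. Jahanara, S. Koroth, and I. Shinkar. Toward probabilistic checking against non-signaling strategies with constant locality. arXiv:2009.04892, 2020.

[Justesen, 1972] J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Transactions on Information Theory*, 18(5):652–656, 1972.

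[Kalai *et al.*, 2014] Y. T. Kalai, R. Raz, and R. D. Rothblum. How to delegate computations: the power of no-signaling proofs. In *STOC*, 2014. Full version: ECCC TR13-183.

[Kalai *et al.*, 2016] Y. T. Kalai, R. Raz, and O. Regev. On the space complexity of linear programming with preprocessing. In *ITCS*, 2016.

[Machina, 2009] M. J. Machina. Risk, ambiguity, and the rank-dependence axioms. *American Economic Review*, 99(1):385–392, 2009.

[Mauá *et al.*, 2013] D. D. Mauá, C. P. de Campos, A. Benavoli, and A. Antonucci. On the complexity of strong and epistemic credal networks. In *UAI*, 2013. arXiv:1309.6845.

[McClennen, 1990] E. F. McClennen. *Rationality and Dynamic Choice: Foundational Explorations*. Cambridge University Press, 1990.

[Popescu and Rohrlich, 1994] S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. *Foundations of Physics*, 24:379–385, 1994.

[Razborov, 2016] A. Razborov. A new kind of tradeoffs in propositional proof complexity. *Journal of the ACM*, 63(2), 2016.

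[Shoup, 1990] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54:435–447, 1990.

[Sudan, 1997] M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *Journal of Complexity*, 13(1):180–193, 1997.

[Walley, 1991] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.
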